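# The Impact of Tribalism on the Best Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Soloviev and Wang showed that when the players of an atomic linear routing game minimise the total cost of their own tribe, the worst equilibrium can cost 4 times the optimum. We determine how far this improves if the best equilibrium is selected instead, for every number $k$ of tribes. The tight ratio is $2k/(k+1)$ for $k\le 6$, is $113/65$ for $k=7$, and follows an explicit formula thereafter, increasing strictly to $1+\sqrt{2/3}\approx1.816$. Our lower bounds are multi-commodity routing games in which the optimum is the only coarse correlated equilibrium of both selfish and fully altruistic players, while tribal players have only the bad one. The same ratios hold when tribes coordinate. We also show that the bound of 4 for the worst equilibrium remains tight on games in which selfishness and altruism are both perfectly efficient.

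## 1 Introduction

A bad equilibrium need not be a reason for pessimism. If a system also has a good one, then a convention or a mediator may be able to take the players there. A stronger case against a mode of behaviour would show that all of its equilibria are bad, in a system where the alternatives work well.

Han, Soloviev and Wang [HSW19] studied *tribalism*, in which each player cares about the members of her own group and about nobody else. For atomic linear routing games, they found a Price of Tribalism of 4, compared with a Price of Anarchy of $5/2$ for selfish players and 3 for altruists. Two tribes already suffice for this.

Their comparison leaves two ways in which tribalism might be less harmful than it appears. First, it concerns the worst equilibrium. Altruists can always sustain the optimum, so one might expect the best tribal equilibrium to obey a bound between the altruistic and the selfish one. Second, it compares suprema over a class of games. Tribalism might only aggravate an inefficiency that selfishness or altruism would cause anyway. Can it make a loss unavoidable in a game where neither of them loses anything?

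We show that it can, and we find the largest possible loss for each number of tribes. Here, in contrast to the worst equilibrium, every additional tribe matters. The guarantee for the best equilibrium is better than the selfish one with two or three tribes, and worse with four or more.

## 2 Main results

### 2.1 Definition of the tribal Price of Stability

In a *linear congestion game* $G$, each of finitely many unweighted players chooses one of her permitted subsets of a finite set of resources. Player $i$ pays $c_i(\sigma)=\sum_{e\in\sigma_i}\alpha_e n_e(\sigma)$, where $\alpha_e\ge0$ and $n_e(\sigma)$ is the number of users of $e$. The social cost is $C=\sum_i c_i$, and we assume that its minimum $\mathrm{OPT}$ is positive. In a *routing game*, the resources are the arcs of a directed graph, and a player may choose any path from her source to her sink. We write $\mathcal C$ for the class of linear congestion games.

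We follow the notation of [HSW19]. For a partition $\tau$ of the players into tribes, the *tribal extension* $G^\tau$ gives player $i$ the perceived cost $\sum_{j:\tau(j)=\tau(i)}c_j$. Singleton tribes give selfish players, and a single tribe gives altruistic players. The class of partitions into $k$ tribes is $\mathcal T^{(k)}$, and the class of all partitions is $\mathcal T^{(*)}$.

**Definition 2.1.** The *tribal Price of Stability* of a class of games $\mathcal G$ and a class of partitions $\mathcal T$ is
$$\mathrm{PoS}(\mathcal T,\mathcal G)=\sup_{G\in\mathcal G,\ \tau\in\mathcal T}\ \min_{\sigma}\frac{C(\sigma)}{\mathrm{OPT}},$$
where $\sigma$ ranges over the pure Nash equilibria of $G^\tau$. Replacing the minimum by a maximum gives the Price of Tribalism $\mathrm{PoT}(\mathcal T,\mathcal G)$.

A *coarse correlated equilibrium* (CCE) is a distribution over profiles under which no player can lower her expected perceived cost by committing to a fixed strategy. Pure, mixed and correlated equilibria are all special cases.

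**Definition 2.2.** A game is *benign* if one pure profile is the only CCE of selfish players and also the only CCE of altruistic players. The class of benign linear routing games is denoted by $\mathcal R^\circ$.

Every social optimum is an altruistic equilibrium, so the profile in this definition is the unique optimum.

### 2.2 Impact of the number of tribes

Set $\rho_k=2k/(k+1)$ for $k\le6$ and $\rho_7=113/65$. For $k\ge8$, write $M=k-1$ and set
$$\rho_k=1+\max_{u\in\{1,2,\dots\}}\frac{M(M+2u-1)}{\lfloor 5M^2/4\rfloor+2u(M+u-1)}.\tag{1}$$

**Theorem 2.3.** *For every $k\ge2$,*
$$\mathrm{PoS}(\mathcal T^{(k)},\mathcal R^\circ)=\mathrm{PoS}(\mathcal T^{(k)},\mathcal C)=\rho_k.$$
*The sequence $\rho_k$ is strictly increasing, and*
$$\mathrm{PoS}(\mathcal T^{(*)},\mathcal R^\circ)=\mathrm{PoS}(\mathcal T^{(*)},\mathcal C)=1+\sqrt{2/3}.$$
*The lower bounds hold for acyclic networks in which each player has two paths and the tribal extension has a unique CCE.*

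The same values therefore hold for the best mixed, correlated or coarse correlated equilibrium. Appendix C shows that they also hold when entire tribes can deviate together.

| Players | Best equilibrium | Worst equilibrium |
|---|---|---|
| Selfish | $1+\sqrt{1/3}\approx1.577$ [CK05b, CFK+11] | $5/2$ [CK05a, AAE13] |
| Altruistic | $1$ | $3$ [CKK+10] |
| $2,3,4,5,6$ tribes | $4/3,\ 3/2,\ 8/5,\ 5/3,\ 12/7$ | $4$ [HSW19] |
| $7$ tribes | $113/65\approx1.738$ | $4$ |
| $8$ tribes | $163/93\approx1.753$ | $4$ |
| Any number of tribes | $1+\sqrt{2/3}\approx1.816$ | $4$ |

Restricting attention to benign games does not improve the worst equilibrium either.

**Theorem 2.4.** *For every $k\ge2$, $\mathrm{PoT}(\mathcal T^{(k)},\mathcal R^\circ)=4$.*

If we do not insist on a network, several of the bounds in Theorem 2.3 can be reached with dominant strategies.

**Theorem 2.5.** *For $2\le k\le6$ and $\eta>0$, there is a linear congestion game with $k$ tribes and profiles $s,o$ such that $C(s)\ge(\rho_k-\eta)C(o)$ and, for every player $i$:*

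- *$o_i$ is strictly dominant under both selfishness and altruism;*
- *$s_i$ is strictly dominant under tribalism.*

*If the number of tribes may depend on $\eta$, the same holds with $1+\sqrt{2/3}$ in place of $\rho_k$.*

## 3 Background

The selfish Price of Stability of linear congestion games is $1+1/\sqrt3$. The lower bound is due to Christodoulou and Koutsoupias [CK05b], and the upper bound to Caragiannis et al. [CFK+11]. We borrow two ideas from these papers. One is to combine the Nash inequalities with the minimality of a potential. The other is to give each player two strategies, and to balance a crowded resource against private resources and resources shared by two players.

For uniform partial altruism, Chen et al. [CdKKS14] bounded the Price of Stability, and Bilò [Bil14] and Kleer and Schäfer [KS17] determined it. It decreases to 1 as players move from selfishness to concern for the social cost.

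The closest work is Bilò's treatment [Bil14] of altruism along a symmetric social graph, of which tribes are the special case of disjoint cliques. He proves an upper bound of 2, and a lower bound of $1+1/\sqrt2\approx1.707$ for that larger class. Our lower bound exceeds his from six tribes onwards, and our upper bound shows that cliques stay bounded away from 2.

Coordinating tribes are the coalitions of Hayrapetyan, Tardos and Wexler [HTW06] and of Fotakis, Kontogiannis and Spirakis [FKS08]. The exact potential that we use is known in that setting and for social graphs [FKS08, BCFG13, Bil14]. It is also known that collusion [HTW06], or altruism in part of a nonatomic population [Bro20], can be worse than selfishness in a given game.

To obtain routing games, we use random lifts in the sense of Amit and Linial [AL02]. The two properties we need, small discrepancy and scarcity of short cycles, are standard, and we prove them in the required form.

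## 4 Examples

Suppose that $x_t$ members of tribe $t$ use a resource, and let $X=\sum_t x_t$. Define
$$\varphi(x)=\tfrac12\Big(X^2+\sum_t x_t^2\Big),\qquad \Phi(\sigma)=\sum_e\alpha_e\varphi(x^e(\sigma)),$$
where $x^e(\sigma)$ is the load vector of $e$. Tribe $t$ pays $\alpha_e x_tX$ for the resource, and $\varphi(x)-x_tX$ does not depend on $x_t$. Hence any deviation within one tribe changes $\Phi$ and that tribe's cost by the same amount. In particular, minimisers of $\Phi$ are equilibria.

Equivalently, $\varphi$ counts 1 for each user, 2 for each pair of users from the same tribe, and 1 for each other pair. We can thus treat all three behaviours on one fixed partition, by charging $\gamma_{\rm in}$ for pairs within a tribe and $\gamma_{\rm out}$ for pairs across tribes:
$$(\gamma_{\rm in},\gamma_{\rm out})=(1,1)\ \text{(selfish)},\qquad(2,1)\ \text{(tribal)},\qquad(2,2)\ \text{(altruistic)}.$$

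### 4.1 A game with eight players

Take four red and four blue players, each with two strategies $s_i$ and $o_i$. For every red $i$ and blue $j$, create three resources that belong to both $s_i$ and $s_j$:

- one of coefficient 1, which also belongs to $o_l$ for the three other red players $l$;
- one of coefficient 1, which also belongs to $o_l$ for the three other blue players $l$;
- one of coefficient 4, which belongs to no other strategy.

Each $o_i$ also contains a private resource with a small coefficient $\varepsilon>0$.

Suppose that $a$ of player $i$'s fellow tribe members and $b$ members of the other tribe choose their $o$-strategies. Her two strategies add the following amounts to the potential:
$$\begin{aligned}s_i:&\quad 24+4a\,\gamma_{\rm in}+(24-3b)\gamma_{\rm out},\\ o_i:&\quad 12+\varepsilon+(12+4a)\gamma_{\rm in}+(12-3b)\gamma_{\rm out}.\end{aligned}$$
The second minus the first is $\varepsilon+12(\gamma_{\rm in}-\gamma_{\rm out}-1)$, whatever $a$ and $b$ are. So $o_i$ is strictly dominant for selfish and altruistic players, while $s_i$ is strictly dominant for tribal players. The social costs are $C(s)=384$ and $C(o)=288+8\varepsilon$, and their ratio tends to $4/3$.

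All congestion in $o$ occurs within tribes, where it is fully accounted for. All congestion in $s$ occurs between tribes, where half of the harm is ignored.

### 4.2 Templates

We now generalise this example. Fix $k\ge2$. A *type* is a triple $(u,m,y)$ of non-negative integers with $m\le k-1$. It describes a resource with one *host* tribe and $m$ other, distinct *guest* tribes. The resource belongs to the $s$-strategies of $u$ hosts and of one member of each guest tribe, and to the $o$-strategies of $y$ further hosts. We call these positions its *$s$-slots* and *$o$-slots*.

A *template* is a finite list of types with positive weights $w$. Summing over the list, define
$$\begin{gathered}L_s=\sum w(u+m),\qquad W_s=\sum w\binom u2,\qquad B=\sum w\Big(um+\binom m2\Big),\\ L_o=\sum wy,\qquad W_o=\sum w\binom y2.\end{gathered}$$
These count users, pairs within a tribe and pairs between tribes. The two social costs and the tribal potential of $s$ are represented by
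$$c_s=L_s+2W_s+2B,\qquad c_o=L_o+2W_o,\qquad \varphi_s=c_s-B.$$
We always assume $c_s,c_o>0$.

Next, count a pair of slots positively if both are $s$-slots or both are $o$-slots, and negatively otherwise. The totals within and between tribes are
$$U=\sum w\Big(\binom u2+\binom y2-uy\Big),\qquad V=\sum w\Big(um+\binom m2-ym\Big).$$
For each of the three behaviours, put
$$\Delta=(L_o+\gamma_{\rm in}W_o)-(L_s+\gamma_{\rm in}W_s+\gamma_{\rm out}B),\qquad K=\gamma_{\rm in}U+\gamma_{\rm out}V.$$
Thus $\Delta$ is the change of potential from $s$ to $o$, and $K$ is the part of that change due to interactions between the moving players.

**Lemma 4.1.** *Let a template have $V\le0$, and let $\eta>0$. There is an acyclic linear routing game with $k$ tribes in which each player has exactly two paths $s_i,o_i$, with $C(s)/C(o)\ge c_s/c_o-\eta$, such that for each of the three behaviours:*

*(a) if $\Delta>K$, then $s$ is a Nash equilibrium;*

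*(b) if $\Delta>|K|$, then $s$ is the only CCE;*

*(c) if $-\Delta>|K|$, then $o$ is the only CCE.*

The proof is in Appendix B. It has to make interactions sparse, so that the network contains no unintended paths, and also evenly spread, so that no subset of players can sustain an unintended equilibrium.

Call a template *balanced* if
$$V\le0,\qquad 2U+V=0,\qquad c_o\le\varphi_s,\qquad U<\min\{W_o-W_s,\ B/2\}.$$

**Lemma 4.2.** *For every balanced template and $\eta>0$, there is a benign game of the form given by Lemma 4.1 whose tribal extension has a unique CCE, of cost at least $(c_s/\varphi_s-\eta)\mathrm{OPT}$.*

*Proof.* Add the private type $(0,0,1)$ with weight $\varphi_s-c_o+\varepsilon$. Among the seven sums above this changes only $L_o$, and it raises $c_o$ to $\varphi_s+\varepsilon$. We have $U=-V/2\ge0$, and the new template satisfies:

| Behaviour | $\Delta$ | $K$ |
|---|---|---|
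| Tribal | $\varepsilon$ | $0$ |
| Selfish | $\varepsilon-(W_o-W_s)$ | $-U$ |
| Altruistic | $\varepsilon-B$ | $-2U$ |

For small $\varepsilon>0$, Lemma 4.1(b) applies to the first row and Lemma 4.1(c) to the other two. ∎

### 4.3 The best equilibrium

We first record some facts about formula (1). For $k\ge8$, let $M=k-1$, $\lambda=2/(\rho_k-1)$ and $\kappa=(\lambda^2-6)/8$. Define
$$g(u,m)=\lfloor5m^2/4\rfloor+2u(m+u-1)-\tfrac\lambda2\,m(m+2u-1).$$
By (1), the minimum of $g(u,M)$ over positive integers $u$ is 0, and it is attained exactly at the maximisers in (1). Completing the square gives
$$g(u,m)=2\Big(u-\frac{(\lambda-2)m+2}{4}\Big)^2+m-\kappa m^2-\theta_m,\tag{2}$$
where $\theta_m=1/2$ for even $m$ and $\theta_m=3/4$ for odd $m$.

**Lemma 4.3.** *For $k\ge8$, we have $\lambda\ge2$ and $1/k<\kappa\le1/(k-1)$, and every maximiser in (1) satisfies $u\le M/5+1$. The whole sequence $\rho_k$ increases strictly to $1+\sqrt{2/3}$.*

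*Proof.* The fraction in (1) is at most 1, so $\lambda\ge2$. Hence $u_0=((\lambda-2)M+2)/4\ge1/2$, and a maximiser lies within $1/2$ of $u_0$. At a maximiser, the first term of (2) therefore lies in $[0,1/2]$, and $g(u,M)=0$ gives
$$M-\tfrac34\le\kappa M^2\le M.$$
Since $(M-3/4)/M^2>1/(M+1)$ for $M>3$, the bounds on $\kappa$ follow. They imply $\lambda\le\sqrt{6+8/7}<2.8$, so $u\le u_0+1/2\le M/5+1$.

They also show that $\kappa$ decreases strictly to 0 as $k$ grows. Thus $\rho_k=1+2/\sqrt{6+8\kappa}$ increases strictly to $1+\sqrt{2/3}$. Finally, $12/7<113/65<163/93\le\rho_8$, where the last inequality comes from $u=2$. ∎

Throughout the following proofs, let
$$h_m=\binom m2-\Big\lfloor\frac{(m+1)^2}{4}\Big\rfloor.$$

*Proof of Theorem 2.3 (lower bound).* By Lemma 4.2, it suffices to find a balanced template with $c_s/\varphi_s=\rho_k$.

*Two to six tribes.* Take $(1,k-1,3)$ with weight $k$, and $(1,k-1,0)$ with weight $6-k$ (omitted if $k=6$). Then
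$$U=0,\qquad V=6\binom k2-3k(k-1)=0.$$
Moreover $c_o=9k\le3k(k+1)=\varphi_s$, and both $W_o-W_s=3k$ and $B$ are positive. Since $c_s=6k^2$, the ratio is $2k/(k+1)$.

*Seven tribes.* Take $(1,6,4)$ and $(2,6,5)$, each with weight 1. Then
$$U=3,\quad V=-6,\quad W_o-W_s=15,\quad B=48,\quad c_o=41,\quad\varphi_s=65,\quad c_s=113.$$

*Eight or more tribes.* Let $u$ be a maximiser in (1), and let $d=\lceil M/2\rceil$. Take $(u,M,u+d)$ with weight 1 and $(1,0,1)$ with weight $\omega=h_M/2-u$. This weight is positive, because for $M\ge7$,
$$h_M\ge\frac{M^2-4M-1}{4}>\frac{2M}5+2\ge2u.$$
We have
$$U=\binom d2-u-\omega,\qquad V=\binom M2-dM\in\{-M,-M/2\}.$$
Since $d(M+1-d)=\lfloor(M+1)^2/4\rfloor$, it follows that $2U+V=0$. In particular $U\le M/2$. This is smaller than $W_o-W_s=ud+\binom d2$, and smaller than $B/2=M(M+2u-1)/4$. Also,
$$\varphi_s-c_o=\binom{M+1}2-d^2-u(2d-M)\ge\frac{M^2-1}{4}-u>0.$$
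So the template is balanced. Using $M(M+1)+h_M=\lfloor5M^2/4\rfloor$, we find
$$2\varphi_s=2u^2+2uM+M(M+1)+2\omega=\lfloor5M^2/4\rfloor+2u(M+u-1).$$
Hence $c_s/\varphi_s=1+B/\varphi_s=\rho_k$. ∎

For the upper bound, we need to keep track of the largest tribe on each resource. For a load vector $x$ with sum $X$ and largest entry $u$, define
$$H(x)=\Big\lfloor\frac{(X+u+1)^2}{4}\Big\rfloor+X-\varphi(x).$$

**Lemma 4.4.** *Let $0\le c\le\rho$, and suppose that*
$$X^2\le\rho\,\varphi(x)-cH(x)\qquad\text{for all }x\in\mathbb Z_{\ge0}^k.\tag{3}$$
*Then in any linear congestion game with $k$ tribes, every minimiser $s$ of $\Phi$ satisfies $C(s)\le\rho\cdot\mathrm{OPT}$.*

*Proof.* Let $o$ be an optimum. Suppressing the index $e$, write $x,y$ for the load vectors in $s,o$, and $X,Y$ for their sums. Minimality gives
$$\sum_e\alpha_e\varphi(x)\le\Phi(o)\le C(o).\tag{4}$$

A member of tribe $t$ raises $\varphi(x)$ by $X+x_t+1$ when she joins a resource, and lowers it by $X+x_t-1$ when she leaves. Charging both terms for a resource that she keeps only overestimates the change. Summing the Nash conditions for the deviations from $s_i$ to $o_i$, we obtain
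$$0\le\sum_e\alpha_e\Big(Y(X+1)+\sum_t x_ty_t+X-2\varphi(x)\Big).\tag{5}$$
Now $\sum_t x_ty_t\le uY$, and $Y(X+u+1)\le Y^2+\lfloor(X+u+1)^2/4\rfloor$. Therefore
$$\sum_e\alpha_e\big(\varphi(x)-H(x)\big)\le C(o).\tag{6}$$
Add $\rho-c$ times (4) to $c$ times (6), and apply (3). ∎

*Proof of Theorem 2.3 (upper bound).* We verify (3) with $\rho=\rho_k$.

*At most six tribes.* Take $c=0$. By Cauchy–Schwarz, $\varphi(x)\ge\frac12(1+1/k)X^2$, as required.

For larger $k$, we may assume $x\ne0$, since both sides of (3) vanish at 0. Let $m=X-u$, and let $r=\sum_t\binom{x_t}2$, where the sum omits one largest entry. Direct substitution gives
$$\varphi=u^2+um+\binom{m+1}2+r,\qquad X^2-\varphi=um+\binom m2-r,\qquad H=2u-h_m-r.$$
We have $r\ge0$. With $M=k-1$, Cauchy–Schwarz also gives
$$r\ge\frac{m(m-M)}{2M}.\tag{7}$$

*Seven tribes.* Take $c=21/65$. We must show that $E=113\varphi-21H-65X^2$ is non-negative, where
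$$E=48u^2-(17m+42)u+2m^2+46m-21\Big\lfloor\frac{(m+1)^2}4\Big\rfloor+134r.$$
For $m\le6$, replacing $u$ by $u+1$ in this expression adds $96u+6-17m\ge0$. It thus suffices to take $u=1$ and $r=0$. The values for $m=0,\dots,6$ are then $6,16,30,27,28,12,0$.

For $m\ge7$, minimising over real $u$ and using (7) gives
$$\begin{aligned}E&\ge-\frac{(17m+42)^2}{192}+2m^2+46m-\frac{21(m+1)^2}{4}+\frac{67m(m-6)}{6}\\&\ge6m^2-39m-15>0.\end{aligned}$$

*Eight or more tribes.* Take $c=1/\lambda$. Since $\rho_k=1+2/\lambda$,
$$\lambda(\rho_k\varphi-cH-X^2)=2\varphi-H-\lambda(X^2-\varphi)=g(u,m)+(3+\lambda)r.$$
By (2) and Lemma 4.3, $g(u,m)\ge m(M-m)/M-3/4$. There are four cases.

1. If $m=0$, then $g=2u(u-1)\ge0$.
2. If $1\le m\le M-1$, then $g\ge(M-1)/M-3/4>0$.
3. If $m=M$, then $g\ge0$ by the definition of $\rho_k$.
4. If $m>M$, put $v=m(m-M)/M\ge1$. By (7) and $\lambda\ge2$, we have $g+(3+\lambda)r\ge-v-3/4+5v/2>0$.

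This proves the bound for each $k$. The statement for $\mathcal T^{(*)}$ follows from Lemma 4.3. ∎

### 4.4 The worst equilibrium

*Proof of Theorem 2.4.* The upper bound is the theorem of [HSW19] that pure tribal equilibria of linear congestion games cost at most $4\cdot\mathrm{OPT}$; see also Appendix A.

For the lower bound, take $(1,1,1)$ with weight 1 and $(0,0,1)$ with weight $\varepsilon\in(0,1)$. Then $U=-1$ and $V=0$. For tribal players, $(\Delta,K)=(\varepsilon-2,-2)$, so $s$ is an equilibrium by Lemma 4.1(a). For selfish and altruistic players, the pairs are $(\varepsilon-2,-1)$ and $(\varepsilon-3,-2)$, so the game is benign by Lemma 4.1(c). Finally, $c_s/c_o=4/(1+\varepsilon)$, which tends to 4 as $\varepsilon\to0$. ∎

### 4.5 Dominant strategies

*Proof of Theorem 2.5.* Consider a balanced template with $U=V=0$, and add the private type as in Lemma 4.2. Take $k$ tribes of a common size $n\ge2$, large enough to fill the slots of any type with distinct players. For each type, create one resource for every choice of host and guest tribes and every such filling. Divide the weight of the type equally among these resources to obtain their coefficients.

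Let $z_i$ indicate that player $i$ chooses $o_i$. For each behaviour, the potential is a multilinear polynomial of degree at most two in $z$. It is invariant under permutations of the players that preserve the partition. The quadratic coefficients for pairs within tribes are therefore all equal, and they sum to $\gamma_{\rm in}U=0$. Likewise, those for pairs across tribes are equal and sum to $\gamma_{\rm out}V=0$.

The potential is thus affine, with coefficient $\Delta/(kn)$ on every $z_i$. The signs of $\Delta$ in Lemma 4.2 give the claimed dominant strategies, and the cost ratio is $c_s/(\varphi_s+\varepsilon)$.

For $k\le6$, our templates already have $U=V=0$. For the last claim, let $m$ be large and odd, with $k=m+1$ and $d=(m-1)/2$. Put $\zeta=\sqrt{3/8}$ and $u=\lfloor(\zeta-1/2)m\rfloor$. Take $(u,m,u+d)$ with weight 1 and $(1,0,1)$ with weight $\binom d2-u>0$.

Then $U=V=0$, $W_o>W_s$, $B>0$ and $\varphi_s-c_o=\binom{m+1}2-d^2+u>0$. So the template is balanced, and as $m\to\infty$,
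$$\frac{c_s}{\varphi_s}=1+\frac{B}{\varphi_s}\longrightarrow1+\frac{\zeta}{\zeta^2+3/8}=1+\sqrt{2/3}.\qquad∎$$

## 5 Conclusions

In linear routing games, selecting the best equilibrium improves the tribal guarantee from 4 to exactly $\rho_k$. Correlation and coordination within tribes give no further improvement. Neither bound improves on games in which selfish and altruistic players are both perfectly efficient, so the entire loss can be due to the division into tribes.

Our networks give each player her own source and sink, and our tribes are large. We leave open the best equilibrium when all players share a source and sink, or when the size of a tribe is bounded.

## A General miscellanea

One step of the smoothness proof in [HSW19] bounds $\sum_t x_t(y_t-x_t)$ by $X(Y-X)$. This fails for $x=(1,1)$ and $y=(0,0)$. Their upper bound of 4 is nevertheless correct, and we include a proof because Theorem 2.4 uses it.

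Inequality (5) holds at every pure tribal equilibrium $s$. Let $I$ be the bracket in (5). Using $\sum_t x_ty_t\le uY$ and $\sum_t x_t(1-x_t)\le u(1-u)$, we obtain
$$I\le XY+Y-X^2+u(Y+1-u).$$
It follows that
$$2X^2+3I\le X(3Y-X)+3Y+3\lfloor(Y+1)^2/4\rfloor\le8Y^2.$$
The last inequality is immediate for $Y=0$. For $Y=1$, it follows from $X(3-X)\le2$. For $Y\ge2$, the middle expression is at most $3Y^2+9Y/2+3/4\le8Y^2$. Summing with weights $\alpha_e$ and applying (5) gives $C(s)\le4C(o)$.

## B Missing proofs

### B.1 About random permutations

**Lemma B.1.** *Fix $0<\delta\le1/4$, and fix $D$ sufficiently large in terms of $\delta$. Let $\beta_1,\dots,\beta_D$ be independent uniform permutations of $[n]$. With probability tending to 1 as $n\to\infty$, all $S,T\subseteq[n]$ satisfy*
$$\Big|\frac1D\sum_j|\beta_j(S)\cap T|-\frac{|S||T|}{n}\Big|\le\delta(|S|+|T|).$$

*Proof.* We may assume that $S$ and $T$ are nonempty. Put $q=|S|+|T|$, $Z=\sum_j|\beta_j(S)\cap T|$, $\mu=\mathbb EZ$ and $t=\delta Dq$.

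The moment generating function of a sample sum without replacement is at most that of the sum with replacement [Hoe63, Theorem 4]. Hence $Z$ obeys the usual binomial tail bounds:
$$\Pr(|Z-\mu|\ge t)\le2\exp\Big(-\frac{2t^2}{D|S|}\Big),\qquad \Pr(Z\ge t)\le(\mathrm e\mu/t)^t\quad\text{if }t>\mu.$$
For each $q$, there are at most $\binom{2n}{q}\le(2\mathrm en/q)^q$ pairs $(S,T)$.

If $q\ge\delta^2n$, the probability that some such pair fails is at most $2(2\mathrm e\delta^{-2}\exp(-2\delta^2D))^q$. For large $D$ this is at most $2^{1-q}$, and the sum over these $q$ tends to 0.

If $q<\delta^2n$, then $\mu\le Dq^2/(4n)<t$, so failure requires $Z\ge t$. Also $\mathrm e\mu/t\le q/(\delta n)\le\sqrt{q/n}$. For $\delta D\ge4$, a given pair therefore fails with probability at most $(q/n)^{2q}$. Some pair fails with probability at most $(2\mathrm eq/n)^q\le(2\mathrm eq/n)2^{1-q}$, and these terms sum to $O(1/n)$. ∎

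### B.2 About routing games

*Proof of Lemma 4.1.* We choose $\delta$ small, then $D\ge3$ large, then $n$ large. The constants in $O(\cdot)$ depend only on $k$ and the template.

**The resources.** Each tribe has $n$ players. For every type $(u,m,y)$ of weight $w$ and every ordering $\pi$ of the tribes, create $D$ batches of $n$ resources. Each resource has coefficient $w/(k!D)$, host $\pi(1)$ and guests $\pi(2),\dots,\pi(m+1)$. Fill each slot of each batch through an independent uniform bijection between the batch and the tribe prescribed for that slot. Player $i$'s strategies $s_i$ and $o_i$ consist of the resources in which she fills an $s$-slot and an $o$-slot respectively.

For a fixed type, ordering and pair of slots, the $D$ batches induce independent uniform bijections between the tribes of those slots. With probability tending to 1, all these families satisfy the conclusion of Lemma B.1.

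**Removing short cycles.** Consider the bipartite multigraph of players and resources, with an edge for every filled slot. Its degrees are bounded independently of $n$. Choose $\Lambda$, independent of $n$, so that each resource shares a player with fewer than $\Lambda$ other resources. Delete every resource on a cycle of length at most $2\Lambda$, counting a pair of parallel edges as a cycle.

We claim that, with probability tending to 1, each player loses at most two edges. The expected number of copies of a fixed multigraph with $a$ vertices and $b$ edges is at most $n^{a-b}$ times a factor independent of $n$. So with probability tending to 1, no subgraph with at most $6\Lambda+3$ edges has more edges than vertices.

Suppose that in this event a player loses three edges. Take these edges together with a short cycle through each of their resource endpoints. This subgraph is connected and has at most $6\Lambda+3$ edges, so it contains only one cycle. That cycle passes through all of the resource endpoints. Together with the three edges, it then has more edges than vertices, a contradiction.

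Fix an outcome that satisfies both the claim and the discrepancy bounds. After deletion, no player fills two slots of one resource, and her two strategies are disjoint and nonempty.

**The network.** Greedily colour the remaining resources with $1,\dots,\Lambda$ so that resources sharing a player have different colours. Represent the resources by vertex-disjoint arcs, and give each player her own source and sink. For each of her strategies, add zero-cost connecting arcs that lead from her source, through its resources in increasing order of colour, to her sink. We say that she owns these connectors. The network is acyclic.

Any path from player $i$'s source to her sink passes through distinct resources $e_1,\dots,e_l$, with $l\le\Lambda$. Let $j_0=i,j_1,\dots,j_l=i$ be the owners of its connectors. Then $j_0,e_1,j_1,\dots,e_l,j_l$ is a closed walk of length at most $2\Lambda$ in the bipartite graph.

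As there are no cycles this short, the walk's edges form a tree, and each is traversed an even number of times. Each $e_\nu$ is visited only once, so $j_{\nu-1}=j_\nu$. Hence $i$ owns all the connectors. Since her strategies are disjoint, the path is $s_i$ or $o_i$.

**The potential.** Fix one of the three behaviours. Let $z_i\in\{0,1\}$ indicate that $i$ chooses $o_i$, and let $|z|=\sum_i z_i$. For a slot $a$ filled by $i$, put $\xi_a=z_i$ if it is an $o$-slot and $\xi_a=1-z_i$ otherwise. Using all resources *before* deletion, define the formal polynomial
$$F(z)=\sum_e\alpha_e\Big(\sum_{a}\xi_a+\sum_{\{a,b\}}\gamma_{ab}\,\xi_a\xi_b\Big).$$
The inner sums run over slots and pairs of distinct slots of $e$, and $\gamma_{ab}$ is $\gamma_{\rm in}$ or $\gamma_{\rm out}$ according to their tribes.

Let $\widetilde F$ be the same sum over the surviving resources. It is multilinear and is the potential of the routing game. Thus $\partial_i\widetilde F$ is player $i$'s perceived cost of $o_i$ minus that of $s_i$. Since each player loses at most two resources,
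$$\partial_i\widetilde F(z)=\partial_iF(z)+O(1/D).\tag{8}$$
For the same reason, $C(s)=n(c_s+O(1/D))$ and $C(o)=n(c_o+O(1/D))$. This gives the required cost ratio.

Every player fills each slot prescribed for her tribe exactly once per batch, and all orderings of the tribes occur. So the linear coefficients of $F$ are all equal. Let $Q$ be its homogeneous quadratic part. Since $F(\mathbf1)-F(\mathbf0)=n\Delta$ and $Q(\mathbf1)=nK$,
$$F(z)=F(\mathbf0)+\frac{\Delta-K}{k}\,|z|+Q(z).\tag{9}$$
If $\Delta>K$, then (8) and (9) give $\partial_i\widetilde F(\mathbf0)>0$ for large $D$. This proves (a).

**Uniqueness.** Let $p_t$ be the fraction of tribe $t$ with $z_i=1$, and put
$$A_{\rm in}=\frac1k\sum_t p_t^2,\qquad A_{\rm out}=\frac1{k(k-1)}\sum_{t\ne t'}p_tp_{t'}.$$
Then $0\le A_{\rm out}\le A_{\rm in}\le|z|/(kn)$. Applying Lemma B.1 to each pair of slots and averaging over $\pi$, we obtain
$$Q(z)=n(\gamma_{\rm in}UA_{\rm in}+\gamma_{\rm out}VA_{\rm out})+O(\delta|z|).$$
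Because $V\le0$,
$$Q(z)\ge nKA_{\rm in}-O(\delta|z|)\ge\Big(\frac{\min\{K,0\}}k-O(\delta)\Big)|z|.$$
Now use (8), (9) and the identity $\sum_i z_i\partial_iQ=2Q$. They give
$$\sum_i z_i\,\partial_i\widetilde F(z)\ge\Big(\frac{\Delta-|K|}{k}-O(\delta+1/D)\Big)|z|.\tag{10}$$

The left side is the sum, over all players, of the perceived cost saved by switching unilaterally to $s_i$. Its expectation is at most 0 in any CCE. If $\Delta>|K|$, the coefficient on the right is positive for small $\delta$ and large $D$, so every CCE is concentrated on $z=\mathbf0$. A minimiser of the potential is an equilibrium, so a CCE exists. This proves (b).

For (c), expand $F$ in $z'=\mathbf1-z$ instead. Its linear coefficients are again all equal, its quadratic part is $Q(z')$, and $\Delta$ is replaced by $-\Delta$. The same argument applies, and one choice of $\delta,D,n$ serves all three behaviours. ∎

Each connector is available to only one player, and the inequalities used above hold with positive margins. The connectors can therefore be given small positive coefficients if zero-cost arcs are not allowed.

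## C Tribes coordinating

A profile is a *coordinated equilibrium* if no tribe can lower its total cost by changing the strategies of any number of its members. These are the oligopolistic equilibria of [HSW19].

**Corollary C.1.** *Theorem 2.3 remains true if the minimum in Definition 2.1 is taken over coordinated equilibria.*

*Proof.* A joint deviation within a tribe changes $\Phi$ by exactly the change in that tribe's cost. The minimiser of $\Phi$ used in the upper bound is therefore a coordinated equilibrium. Conversely, every coordinated equilibrium is a pure Nash equilibrium of $G^\tau$, and the games in the lower bound have only one of those. ∎
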